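\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\nec}{\mathrel{\vartriangleright}}
\newcommand{\pos}{\mathrel{\blacktriangleright}}
\newcommand{\ED}{\mathbf{E}^\Delta}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\Cl}{\operatorname{cl}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Monotone neighborhood contingency logics:\\ completeness and finite axiomatizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan and van Ditmarsch listed ten properties of neighborhood frames. This note gives a sound and strongly complete system of contingency logic for each of the 512 combinations of these properties that include monotonicity, and determines which of the resulting logics are finitely axiomatizable. Finite axiomatizability fails exactly when the properties added to monotonicity are among $(n)$, $(d)$, $(4)$, $(5)$ and include $(4)$ or $(5)$. In those cases no finite number of variables suffices, and our systems use an inductively generated family of axioms, or of one-premise rules when $(d)$ is present. The results extend Fan's completeness theorems for monotone and regular contingency logic.
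\end{abstract}

\section{Introduction}

A proposition is noncontingent when either it or its negation is necessary. The language of contingency logic can say that one of the two is necessary, but in general it cannot say which. A completeness proof has to recover this information. Under Kripke semantics this has been done for reflexive frames~\cite{MR66}, for arbitrary frames~\cite{Hum95,Kuhn95}, and for transitive, Euclidean and symmetric frames~\cite{Kuhn95,Zolin99,FWD14,FWD15}. All these logics are finitely axiomatizable.

Fan and van Ditmarsch~\cite{FvD15} interpreted the language on neighborhood frames and considered ten frame properties, recalled in Def.~\ref{def.properties}. Answering questions from~\cite{BDH17}, Fan~\cite{Fan18} axiomatized the logics of eight frame classes, among them the monotone frames and the quasi-filters. The journal version~\cite{Fan19} treats ten classes. These classes are defined by four of the ten properties, none of which involves iterated necessity. To our knowledge, the logics of monotone frames with positive introspection $(4)$ or negative introspection $(5)$ have not been axiomatized. They describe knowing or believing whether, for an introspective agent who need not combine separate pieces of information.

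We axiomatize the logic of every class defined by monotonicity together with any of the other nine properties, and we decide in each case whether finitely many axioms suffice (Thm.~\ref{thm.main}). The answer differs from the Kripke case. For instance, Kuhn's axiom for transitivity is valid on monotone $(4)$-frames, but no finite set of valid axioms is complete for them. The same failure of finite axiomatizability occurs for $(5)$, and it persists when the unit property $(n)$ or the consistency property $(d)$ is added. Adding any one of the other five properties restores finite axiomatizability.

The note is organized as follows. Section~\ref{sec.pre} fixes the notation and states the main theorem. Section~\ref{sec.finite} handles the finitely axiomatizable cases, largely by adapting known arguments. The main new work is in the next two sections. Section~\ref{sec.infinite} proves completeness for the remaining cases by a single construction, in which each maximal consistent set is paired with all coherent ways of deciding what is necessary there. Section~\ref{sec.reflection} shows that these cases need infinitely many variables. Section~\ref{sec.concl} discusses the roles of $(d)$ and of monotonicity.

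\section{Preliminaries}\label{sec.pre}

The language $\mathcal{L}(\Delta)$ is built from countably many propositional variables by
$$\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\Delta\phi.$$
We use the usual Boolean abbreviations and write $\nabla\phi$ for $\neg\Delta\phi$. A \emph{tautology} is a substitution instance of a propositional tautology.

A \emph{frame} is a pair $\lr{S,N}$ with $S\neq\emptyset$ and $N:S\to\mathcal{P}(\mathcal{P}(S))$. For $X\subseteq S$ put $-X=S\setminus X$ and
$$\Box X=\{s\mid X\in N(s)\},\qquad \Diamond X=-\Box{-X},\qquad \Delta X=\Box X\cup\Box{-X},\qquad \nabla X=-\Delta X.$$
A frame can equally be specified by its operation $\Box$. A \emph{model} $\M$ adds a valuation $V$. Truth sets $\phi^\M$ are defined as usual, with $(\Delta\phi)^\M=\Delta(\phi^\M)$. We often use the facts
\begin{equation}\label{eq.basic}
\Diamond X\cap\Delta X\subseteq\Box X,\qquad \nabla X=\Diamond X\cap-\Box X.
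\end{equation}

The following properties are those of~\cite[Def.~3]{FvD15}, mostly written in terms of $\Box$.

\begin{definition}[Neighborhood properties]\label{def.properties}
Each condition is required for all $X,Y\subseteq S$ and $s\in S$.
\[
\begin{array}{ll@{\qquad}ll}
(s)&X\subseteq Y\text{ implies }\Box X\subseteq\Box Y&(d)&\Box X\subseteq\Diamond X\\
(n)&\Box S=S&(t)&\Box X\subseteq X\\
(r)&\bigcap N(s)\in N(s),\text{ where }\bigcap\emptyset=S&(b)&X\subseteq\Box\Diamond X\\
(i)&\Box X\cap\Box Y\subseteq\Box(X\cap Y)&(4)&\Box X\subseteq\Box\Box X\\
(c)&\Box X=\Box{-X}&(5)&\Diamond X\subseteq\Box\Diamond X
\end{array}
\]
Frames with $(s)$ are \emph{monotone}. For $\Pi\subseteq\{n,r,i,c,d,t,b,4,5\}$, let $\K_\Pi$ be the class of monotone frames with all properties in $\Pi$, and let $L_\Pi$ be the set of formulas valid on $\K_\Pi$.
\end{definition}

Monotone $(r)$-frames are Kripke frames, with $\bigcap N(s)$ as the set of successors of $s$. On monotone frames we have
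\begin{equation}\label{eq.impl}
(b)\Rightarrow(r)\Rightarrow(n)\,\&\,(i),\qquad (5)\Rightarrow(n),\qquad (t)\,\&\,(5)\Rightarrow(b),\qquad (t)\Rightarrow(d).
\end{equation}
Indeed, $(s)$ and $(b)$ make $\Diamond X\subseteq Y$ equivalent to $X\subseteq\Box Y$, so that $\Box$ preserves arbitrary intersections (cf.~\cite{Jen81}). From $(s)$ and $(5)$ we get $-\Box S\subseteq\Box{-\Box S}\subseteq\Box S$. The other implications are immediate.

The system $\ED$ consists of all tautologies, the axiom $\Delta$Equ: $\Delta\phi\lra\Delta\neg\phi$, modus ponens, and the rule RE$\Delta$: from $\phi\lra\psi$ infer $\Delta\phi\lra\Delta\psi$. All our systems extend $\ED$. We shall need the following schemes.
\[
\begin{array}{ll}
\Delta\text{M}&\Delta\phi\to\Delta(\phi\vee\psi)\vee\Delta(\neg\phi\vee\chi)\\
\Delta\text{C}&\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)\\
\Delta\text{N}&\Delta\top\\
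\Delta4&\Delta\phi\to\Delta(\Delta\phi\vee\psi)\\
\Delta5&\nabla\phi\to\Delta(\nabla\phi\vee\psi)\\
\Delta\text{B}&\phi\to\Delta\big((\Delta\phi\to\Delta(\phi\vee\psi))\vee\chi\big)
\end{array}
\]
The first three are used in~\cite{Fan18}. The last three are versions of the Kripke axioms of~\cite{Kuhn95}, \cite{Zolin99} and~\cite{FWD14}, respectively.

A system is \emph{strongly complete} for a class of frames if every consistent set of formulas is true at some state of a model on a frame in the class. A logic is \emph{finitely axiomatizable} if it is the set of theorems of $\ED$ extended with finitely many axiom schemes. Our goal is the following result.

\begin{theorem}\label{thm.main}
Let $\Pi\subseteq\{n,r,i,c,d,t,b,4,5\}$.
\begin{enumerate}
\item The system indicated in the table below is sound and strongly complete for the class $\K_\Pi$ of monotone $\Pi$-frames.
\item $L_\Pi$ fails to be finitely axiomatizable if and only if $\Pi\subseteq\{n,d,4,5\}$ and $\Pi\cap\{4,5\}\neq\emptyset$. In that case it is not axiomatizable over $\ED$ by any set of axiom schemes in finitely many variables.
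\end{enumerate}
\end{theorem}
\[
\begin{array}{|l|c|c|}
\hline
\text{frame properties}&\text{system}&\text{finite?}\\
\hline
c\in\Pi&\text{Thm.~\ref{thm.c}}&\text{yes}\\
t\in\Pi,\ c\notin\Pi&\text{Thm.~\ref{thm.t}}&\text{yes}\\
\Pi\subseteq\{n,d\}&\text{Thm.~\ref{thm.nd}}&\text{yes}\\
\Pi\cap\{r,i,b\}\neq\emptyset,\ c,t\notin\Pi&\text{Thm.~\ref{thm.i}}&\text{yes}\\
\Pi\subseteq\{n,d,4,5\},\ \Pi\cap\{4,5\}\neq\emptyset&\text{Thm.~\ref{thm.comp}}&\text{no (Thm.~\ref{thm.nonfinite})}\\
\hline
\end{array}
\]

For a given system, $S^c$ is the set of its maximal consistent sets and $|\phi|=\{s\in S^c\mid\phi\in s\}$. The proof sets $|\phi|$ form a field of sets $\mathcal{A}$. By RE$\Delta$ we may define $\Delta|\phi|=|\Delta\phi|$ and $\nabla|\phi|=|\nabla\phi|$ on $\mathcal{A}$. Lindenbaum's lemma gives \emph{compactness}: if $F$ is a filter of $\mathcal{A}$ and $\bigcap F\subseteq Y\in\mathcal{A}$, then $Y\in F$. Filters may be improper.

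Call a frame on a set $T$ \emph{canonical} for the system if there is a surjection $\pi:T\to S^c$ such that
$$\Delta(\pi^{-1}|\phi|)=\pi^{-1}|\Delta\phi|\quad\text{for all }\phi.$$
With $V(p)=\pi^{-1}|p|$, induction gives $\phi^\M=\pi^{-1}|\phi|$. So a system is strongly complete for any class that contains a canonical frame for it. When $T=S^c$, we take $\pi$ to be the identity.

\section{Systems with finitely many schemes}\label{sec.finite}

We begin with $(c)$ and $(t)$, the two properties under which necessity is definable~\cite{FvD15}. Frames with $(c)$ are studied in~\cite{FanNew}.

\begin{theorem}\label{thm.c}
Let $c\in\Pi$. Add to $\ED$ the scheme $\Delta\phi\to\Delta\psi$, the axiom $\Delta\top$ if $\Pi$ meets $\{n,r,b,5\}$, and the axiom $\nabla\top$ if $\Pi$ meets $\{d,t\}$. This system is sound and strongly complete for $\K_\Pi$.
\end{theorem}

\begin{proof}
A frame has $(s)$ and $(c)$ iff each $N(s)$ is $\emptyset$ or $\mathcal{P}(S)$. There is then a set $Z$ with $\Box X=\Delta X=Z$ for all $X$. Properties $(i)$ and $(4)$ hold automatically, each of $(n),(r),(b),(5)$ says $Z=S$, and each of $(d),(t)$ says $Z=\emptyset$. This gives soundness. If the system is consistent, putting $\Box X=|\Delta\top|$ for all $X\subseteq S^c$ gives a canonical frame in $\K_\Pi$. If it is inconsistent, completeness is vacuous.
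\end{proof}

For $(t)$ we follow Montgomery and Routley~\cite{MR66} and write $\boxdot\phi$ for $\phi\land\Delta\phi$. Closing $\Pi$ under the implications~\eqref{eq.impl} does not change $\K_\Pi$.

\begin{theorem}\label{thm.t}
Let $\Pi$ be closed under~\eqref{eq.impl}, with $t\in\Pi$ and $c\notin\Pi$. Add to $\ED$ the scheme $\boxdot(\phi\land\psi)\to\boxdot\phi$, and those of the following whose label is in $\Pi$:
\[
\begin{array}{c}
n:\ \boxdot\top\qquad i:\ \boxdot\phi\land\boxdot\psi\to\boxdot(\phi\land\psi)\qquad b:\ \phi\to{\boxdot}\neg{\boxdot}\neg\phi\\[2pt]
4:\ \boxdot\phi\to{\boxdot}{\boxdot}\phi\qquad 5:\ \neg{\boxdot}\phi\to{\boxdot}\neg{\boxdot}\phi.
\end{array}
\]
This system is sound and strongly complete for $\K_\Pi$.
\end{theorem}

\begin{proof}
On $(t)$-frames $\Box X=X\cap\Delta X$, which gives soundness. By $\Delta$Equ, $\vdash\Delta\phi\lra\boxdot\phi\vee{\boxdot}\neg\phi$. Hence a frame on $S^c$ is canonical if $\Box|\phi|=|{\boxdot}\phi|$ for all $\phi$. The set $\mu(s)=\{\phi\mid\boxdot\phi\in s\}$ is included in $s$ and closed under provable implication.

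If $r\notin\Pi$, then $\Pi\subseteq\{t,d,n,i,4\}$. Let $X\in N(s)$ iff $|\phi|\subseteq X$ for some $\phi\in\mu(s)$. Then $\Box|\phi|=|{\boxdot}\phi|$, and the frame has $(s),(t),(d)$. It has $(n)$ and $(i)$ when their axioms are present. If $4\in\Pi$, $\phi\in\mu(s)$ and $|\phi|\subseteq X$, then $\boxdot\phi\in\mu(s)$ and $|{\boxdot}\phi|\subseteq\Box X$. Thus $(4)$ holds.

If $r\in\Pi$, then $n,i\in\Pi$, so $\boxdot$ is a normal modality. Take its usual canonical relation, $sRt$ iff $\mu(s)\subseteq t$. By the standard arguments~\cite{Chellas}, $\Box|\phi|=|{\boxdot}\phi|$, the relation is reflexive, and it is symmetric, transitive or Euclidean when the corresponding axiom is present.
\end{proof}

In the other finitely axiomatizable cases, $(d)$ makes no difference. The next lemma is a neighborhood form of the familiar device of making dead ends reflexive.

\begin{lemma}\label{lem.d}
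Suppose that $\Pi\subseteq\{n\}$, or that $i\in\Pi\subseteq\{n,r,i,b,4,5\}$. Then the same sets of formulas are satisfiable in $\K_\Pi$ and in $\K_{\Pi\cup\{d\}}$.
\end{lemma}

\begin{proof}
Given a frame in $\K_\Pi$, put
$$N'(s)=\{X\in N(s)\mid s\in X\text{ or }{-X}\notin N(s)\}.$$
The new frame has $(s)$ and $(d)$, has the same operation $\Delta$, and inherits $(n)$.

Suppose $i\in\Pi$. If $\emptyset\in N(s)$, then $N'(s)=\{X\mid s\in X\}$, and $(r),(i),(b),(4),(5)$ all hold at $s$. Otherwise $N'(s)=N(s)$, so $(r)$ and $(i)$ are inherited at $s$. So are $(b)$ and $(5)$, since $\Diamond X\subseteq\Diamond'X$. So is $(4)$, by $(i)$ and $X\cap\Box X\subseteq\Box'X$.
\end{proof}

Fan~\cite[Thms.~15 and~20]{Fan18} proved that $\ED+\Delta\text{M}$ is sound and strongly complete for $\K_\emptyset$, and $\ED+\Delta\text{M}+\Delta\text{N}$ for $\K_{\{n\}}$. With Lemma~\ref{lem.d} this yields:

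\begin{theorem}\label{thm.nd}
Let $\Pi\subseteq\{n,d\}$. Then $\ED+\Delta\mathrm{M}$, with $\Delta\mathrm{N}$ added if $n\in\Pi$, is sound and strongly complete for $\K_\Pi$.
\end{theorem}

The last case of this section uses Kuhn's function~\cite{Kuhn95},
$$\lambda(s)=\{\phi\mid\Delta(\phi\vee\psi)\in s\text{ for all }\psi\},$$
together with the copying of dead ends from~\cite{FWD14}.

\begin{theorem}\label{thm.i}
Let $\Pi$ be closed under~\eqref{eq.impl}, with $i\in\Pi$ and $c,t\notin\Pi$. If $\Pi$ contains $b$ and meets $\{4,5\}$, take the system of Thm.~\ref{thm.t} for $\Pi\cup\{d,t\}$. Otherwise take $\ED+\Delta\mathrm{M}+\Delta\mathrm{C}$, and add $\Delta\mathrm{N},\Delta4,\Delta5,\Delta\mathrm{B}$ according as $n,4,5,b$ belong to $\Pi$. This system is sound and strongly complete for $\K_\Pi$.
\end{theorem}

\begin{proof}
A serial symmetric relation that is transitive or Euclidean is reflexive. So the first case follows from Lemma~\ref{lem.d}. In the second case, the same lemma lets us assume $d\notin\Pi$.

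The schemes $\Delta$M and $\Delta$C are valid on $\K_{\{i\}}$~\cite[Props.~7 and~16]{Fan18}, and $(n)$ validates $\Delta$N. On monotone frames, $(4)$ gives $\Delta X\subseteq\Box\Delta X$, and $(5)$ with $(i)$ gives $\nabla X\subseteq\Box\nabla X$. These validate $\Delta4$ and $\Delta5$. By~\eqref{eq.basic} we have $\Diamond X\subseteq\nabla X\cup\Delta(X\cup Y)$, so $(b)$ validates $\Delta$B.

For completeness, $\lambda(s)$ is closed under provable implication by RE$\Delta$, and under conjunction by $\Delta$C. By $\Delta$M and $\Delta$Equ, $\Delta\phi\in s$ iff $\phi\in\lambda(s)$ or $\neg\phi\in\lambda(s)$. Let $R(s)=\{t\in S^c\mid\lambda(s)\subseteq t\}$. Put $N(s)=\{X\mid R(s)\subseteq X\}$ if $\lambda(s)\neq\emptyset$, and $N(s)=\emptyset$ otherwise. By compactness, $|\phi|\in N(s)$ iff $\phi\in\lambda(s)$, so the frame is canonical. It has $(s)$ and $(i)$. If $n\in\Pi$, then $\top\in\lambda(s)$ for all $s$, so it also has $(n)$ and $(r)$.

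Let $t\in R(s)$. With $\Delta4$, every $\Delta\phi\in s$ lies in $\lambda(s)$, hence in $t$. Thus $\lambda(s)\subseteq\lambda(t)$ and $N(s)\subseteq N(t)$, which gives $(4)$. With $\Delta5$, every $\nabla\phi\in s$ lies in $t$. Thus $\lambda(t)\subseteq\lambda(s)$ and $R(s)\subseteq R(t)$. This gives $(5)$, since $n\in\Pi$ in that case.

It remains to treat $\Pi=\{n,r,i,b\}$. Suppose $t\in R(s)$ but $s\notin R(t)$. Then $\neg\phi\in\lambda(t)$ for some $\phi\in s$, so $\Delta\phi\in t$. By $\Delta$B, $t$ contains $\Delta\phi\to\Delta(\phi\vee\psi)$ for every $\psi$. Hence $\phi\in\lambda(t)$, so $\bot\in\lambda(t)$ and $t$ contains every $\Delta\psi$.

For each such pair, delete the edge from $s$ to $t$ and add a new state $u$ with $\pi(u)=t$, linked to $s$ in both directions and to nothing else. The resulting relation is symmetric. The successor set of each old state has the same $\pi$-image as before. Each new state has just one successor, so it lies in every $\Delta X$. The new frame is therefore canonical.
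\end{proof}

\section{Systems with infinitely many schemes}\label{sec.infinite}

Throughout this section, $\Pi\subseteq\{n,d,4,5\}$.

Kuhn's function tests whether $\phi$ can be regarded as necessary by checking the consequences $\Delta(\phi\vee\psi)$ of its necessity. We shall generate a larger stock of consequences, for possibility as well as for necessity. Read $\phi\nec\alpha$ as `if $\phi$ is necessary then $\alpha$', and $\phi\pos\alpha$ as `if $\phi$ is possible then $\alpha$'. Read $\alpha\bowtie\beta$ as `for some proposition, $\alpha$ holds where it is necessary and $\beta$ holds where it is not'. These relations serve only to list the axioms and rules, all of which are in $\mathcal{L}(\Delta)$.

\begin{definition}\label{def.gen}
For a formula $\theta$, let $\nec_\theta,\pos_\theta,\bowtie_\theta$ be the least relations on $\mathcal{L}(\Delta)$ satisfying the following clauses, in which the subscript is omitted. Clause (D) is included only if $d\in\Pi$, clauses (4a)--(4d) only if $4\in\Pi$, and clauses (5a)--(5c) only if $5\in\Pi$.
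\[
\begin{array}{ll}
\text{(G1)}&\phi\nec\Delta\phi\\
\text{(G2)}&\text{if }\phi\nec\alpha,\text{ then }\phi\pos(\Delta\phi\to\alpha)\\
\text{(G3)}&\text{if }\phi\nec\alpha\text{ and }\psi\nec\beta,\text{ then }(\phi\land\psi)\nec(\alpha\land\beta);\text{ likewise for }\pos\\
\text{(G4)}&\text{if }\phi\nec\alpha,\ \psi\pos\beta\text{ and }\theta\to\phi\vee\psi\text{ is a tautology, then }\alpha\bowtie\beta\\[3pt]
\text{(D)}&\text{if }\phi\pos\alpha,\text{ then }\phi\nec\alpha\\[3pt]
\text{(4a)}&\text{if }\phi\nec\alpha,\text{ then }\phi\nec\Delta(\alpha\vee\psi)\\
\text{(4b)}&\text{if }\alpha\bowtie\beta,\text{ then }\neg\alpha\pos\beta\\
\text{(4c)}&\text{if }\phi\nec\alpha,\text{ then }(\phi\land\neg\alpha)\pos\nabla\phi\\
\text{(4d)}&\nabla\phi\pos\nabla\phi\\[3pt]
\text{(5a)}&\text{if }\phi\pos\alpha,\text{ then }\phi\pos\Delta(\alpha\vee\psi)\\
\text{(5b)}&\text{if }\alpha\bowtie\beta,\text{ then }\neg\beta\pos\alpha\\
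\text{(5c)}&\text{if }\phi\pos\alpha,\text{ then }(\phi\land\neg\alpha)\pos\bot
\end{array}
\]
The system $\mathbf{S}_\Pi$ consists of $\ED$, the axiom $\Delta$N if $n\in\Pi$, and
\begin{itemize}
\item if $d\notin\Pi$: the axioms $\alpha\vee\beta$, for $\alpha\bowtie_\top\beta$;
\item if $d\in\Pi$: the rules `from $\theta$ infer $\alpha\vee\beta$', for $\alpha\bowtie_\theta\beta$.
\end{itemize}
Like RE$\Delta$, these rules apply to theorems only.
\end{definition}

We first check soundness.

\begin{proposition}\label{prop.sound}
$\mathbf{S}_\Pi$ is sound for $\K_\Pi$.
\end{proposition}

\begin{proof}
Take a model on a frame in $\K_\Pi$ in which $\theta$ is true everywhere, and identify formulas with their truth sets. We prove by simultaneous induction that
\begin{itemize}
\item $\phi\nec_\theta\alpha$ implies $\Box\phi\subseteq\alpha$;
\item $\phi\pos_\theta\alpha$ implies $\Diamond\phi\subseteq\alpha$;
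\item $\alpha\bowtie_\theta\beta$ implies $\Box X\subseteq\alpha$ and $-\Box X\subseteq\beta$ for some $X$.
\end{itemize}
The last assertion makes $\alpha\vee\beta$ true everywhere, which suffices.

Clauses (G1)--(G3) follow from~\eqref{eq.basic} and monotonicity, and (D) from $(d)$. For (G4), take $X=\phi$ and note $-\Box\phi=\Diamond{-\phi}\subseteq\Diamond\psi$.

Under $(4)$, $\Box X\subseteq\alpha$ implies $\Box X\subseteq\Box\alpha$, that is, $\Diamond{-\alpha}\subseteq-\Box X$. This gives (4a) and (4b). It also gives (4c), since $\Diamond(\phi\cap-\alpha)\subseteq\Diamond\phi\cap-\Box\phi=\nabla\phi$. Clause (4d) is the dual of $\Delta\phi\subseteq\Box\Delta\phi$.

Under $(5)$, $\Diamond Y\subseteq\gamma$ implies $\Diamond Y\subseteq\Box\gamma$, that is, $\Diamond{-\gamma}\subseteq-\Diamond Y$. Taking $Y=\phi$ and $\gamma=\alpha$ gives (5a) and (5c). Taking $Y=-X$ and $\gamma=\beta$ gives (5b).
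\end{proof}

We turn to completeness. Until Thm.~\ref{thm.comp}, provability refers to $\mathbf{S}_\Pi$. The symbols $\nec,\pos,\bowtie$ now denote the relations for $\theta=\top$ if $d\notin\Pi$, and their unions over all theorems $\theta$ if $d\in\Pi$. The relations for $\theta\land\theta'$ include those for $\theta$ and for $\theta'$, so the unions still satisfy the clauses other than (G4). In both cases $\alpha\bowtie\beta$ implies $\vdash\alpha\vee\beta$. In place of (G4) we have the following.

\begin{lemma}\label{lem.match}
If $\phi\nec\alpha$, $\psi\pos\beta$ and $\vdash\phi\vee\psi$, then $\alpha'\bowtie\beta$ for some $\alpha'$ with $|\alpha'|=|\alpha|$.
\end{lemma}

\begin{proof}
If $d\in\Pi$, let $\theta$ be the conjunction of $\phi\vee\psi$ with the two theorems used for $\phi\nec\alpha$ and $\psi\pos\beta$. Then $\alpha\bowtie_\theta\beta$.

If $d\notin\Pi$, then $\nec$ is generated by (G1), (G3) and possibly (4a) alone. We claim that whenever $\phi\nec\alpha$ and $\vdash\chi\to\phi$, there is a pair $\phi'\nec\alpha'$ such that $\chi\to\phi'$ is a tautology and $|\alpha'|=|\alpha|$. For (G1), take $(\phi\vee\chi)\nec\Delta(\phi\vee\chi)$. For (G3) and (4a), apply the same clause to the pairs supplied by the induction hypothesis. Now take $\chi=\neg\psi$ and use (G4).
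\end{proof}

\begin{definition}
A \emph{literal} is a formal expression $[X]$ or $\lr{X}$, with \emph{argument} $X\in\mathcal{A}$. Its \emph{opposite} is given by $\overline{[X]}=\lr{-X}$ and $\overline{\lr{X}}=[-X]$. The literals $[X]$ are \emph{introspective} iff $4\in\Pi$, and the literals $\lr{X}$ are introspective iff $5\in\Pi$. The \emph{bounds} of a literal are
\begin{align*}
B[X]&=\{Y\in\mathcal{A}\mid X\subseteq|\phi|\text{ and }|\alpha|\subseteq Y\text{ for some }\phi\nec\alpha\},\\
B\lr{X}&=\{Y\in\mathcal{A}\mid X\subseteq|\phi|\text{ and }|\alpha|\subseteq Y\text{ for some }\phi\pos\alpha\}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem.bounds}
Let $\ell$ be a literal and $X,Y,Z\in\mathcal{A}$.
\begin{enumerate}
\item $B(\ell)$ is a filter. If $X\subseteq Y$, then $B[Y]\subseteq B[X]$ and $B\lr{Y}\subseteq B\lr{X}$. If $d\in\Pi$, then $B\lr{X}\subseteq B[X]$.
\item $\Delta X\in B[X]$. If $Y\in B[X]$, then $\nabla X\cup Y\in B\lr{X}$.
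\item If $4\in\Pi$, then $\nabla X\in B\lr{\nabla X}$, and $Y\in B[X]$ implies $\nabla X\in B\lr{X\setminus Y}$. If $5\in\Pi$, then $Y\in B\lr{X}$ implies $\emptyset\in B\lr{X\setminus Y}$.
\item If $Y\in B(\ell)$ and $Z\in B(\overline{\ell})$, then $Y\cup Z=S^c$.
\item If $\ell$ is introspective and $Y\in B(\ell)$, then $B(\overline{\ell})\subseteq B\lr{-Y}$ and $B[Y]\subseteq B(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from (G1)--(G3) and (D). In the definition of bounds we can always arrange $|\phi|=X$: if $X=|\psi|$, use (G3) to conjoin the given pair with $\psi\nec\Delta\psi$ or with $\psi\pos(\Delta\psi\to\Delta\psi)$. Items 2 and 3 then follow from (G1), (G2), (4d), (4c) and (5c).

Let $Y\in B[X]$ and $Z\in B\lr{-X}$. By Lemma~\ref{lem.match}, there are $\alpha\bowtie\beta$ with $|\alpha|\subseteq Y$ and $|\beta|\subseteq Z$. This proves item 4. Moreover, (4b) gives $Z\in B\lr{-Y}$ if $4\in\Pi$, and (5b) gives $Y\in B\lr{-Z}$ if $5\in\Pi$. This proves the first inclusion of item 5.

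For the second inclusion, let $F=B(\ell)$ with $\ell$ introspective. By (4a) or (5a), $F$ is closed under $\Delta$, because $|\alpha|\subseteq|\psi|$ implies $|\Delta(\alpha\vee\psi)|=\Delta|\psi|$. We claim:
$$\text{if }\phi\nec\alpha\text{ or }\phi\pos\alpha,\text{ and }|\phi|\in F,\text{ then }|\alpha|\in F.$$
Use induction on the generation of the pair. Clauses (G1)--(G3), (D), (4a) and (5a) need only the induction hypothesis and the fact that $F$ is a filter closed under $\Delta$. In a pair produced by (4b), (5b) or (4d), the left formula provably implies the right one. In (4c) and (5c), if $|\phi\land\neg\alpha|\in F$, then $|\phi|\in F$, so $|\alpha|\in F$ by the induction hypothesis. Then $\emptyset\in F$ and $F=\mathcal{A}$. This proves the claim, which gives $B[Y]\subseteq F$ for all $Y\in F$.
\end{proof}

Fix $s\in S^c$. Call $\ell$ \emph{live} at $s$ if $s\in\bigcap B(\ell)$. By Lemma~\ref{lem.bounds}(4), at least one of $\ell$ and $\overline{\ell}$ is live. Both may be, and we then have to choose between them. The constraints on these choices involve two literals at a time, so we record them in an implication graph, as is customary for 2-satisfiability~\cite{APT79}.

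\begin{definition}
The \emph{graph at $s$} has the literals as vertices, and three sorts of edges.
\begin{itemize}
\item \emph{Plain edges}, written $\sqsubseteq$. For $X\subseteq Y$ these are: $[X]\sqsubseteq[Y]$; $\lr{X}\sqsubseteq\lr{Y}$; $[X]\sqsubseteq\lr{Y}$, provided $d\in\Pi$; and $\lr{X}\sqsubseteq[Y]$, provided there is a \emph{witness} $W\in\mathcal{A}$ with $X\subseteq W\subseteq Y$ and $s\in\Delta W$.
\item \emph{Forward edges} $\ell\to[Y]$, for $\ell$ introspective and $Y\in B(\ell)$.
\item \emph{Backward edges} $\lr{-Y}\to\overline{\ell}$, for $\ell$ introspective and $Y\in B(\ell)$.
\end{itemize}
A \emph{selection} at $s$ is a set of live literals that is closed under edges and contains exactly one literal from each opposite pair.
\end{definition}

The relation $\sqsubseteq$ is reflexive and transitive. The graph is closed under \emph{contraposition}: an edge from $\ell$ to $\ell'$ yields one from $\overline{\ell'}$ to $\overline{\ell}$. Contraposition keeps plain edges plain, and it exchanges forward and backward edges. By Lemma~\ref{lem.bounds}(1,2), a plain edge $\ell\sqsubseteq\ell'$ satisfies
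\begin{equation}\label{eq.plain}
\begin{array}{ll}
B(\ell')\subseteq B(\ell),&\text{if it is of one of the first three kinds;}\\
\nabla W\cup Z\in B(\ell)\text{ for all }Z\in B(\ell'),&\text{if it is of the fourth kind, with witness }W.
\end{array}
\end{equation}
From this and Lemma~\ref{lem.bounds}(5), every edge out of a live literal leads to a live literal.

\begin{lemma}\label{lem.nopath}
If $o$ is introspective and live at $s$, then there is no path from $o$ to $\overline{o}$ in the graph at $s$.
\end{lemma}

\begin{proof}
Suppose otherwise, and choose a path with the fewest non-plain edges. Its contraposition is another such path. So every literal on the path is live, and so is its opposite.

Call a literal \emph{truthful} if its argument contains $s$. Plain edges preserve truthfulness. On our path, liveness implies that a forward edge ends in a truthful literal, and that a backward edge starts from an untruthful one. Hence no backward edge comes after a forward edge.

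If the path contained $\ell\to[Y]\sqsubseteq\ell'\to[Z]$ with two forward edges, then $Z\in B(\ell')\subseteq B[Y]\subseteq B(\ell)$ by~\eqref{eq.plain} and Lemma~\ref{lem.bounds}(5). The single edge $\ell\to[Z]$ would then contradict minimality. So there is at most one forward edge and, by contraposition, at most one backward edge. Up to contraposition, the path has one of the forms
\[
\begin{array}{ll}
\text{(I)}&o\sqsubseteq\overline{o},\\
\text{(II)}&o\sqsubseteq\ell\to[Y]\sqsubseteq\overline{o},\\
\text{(III)}&o\sqsubseteq\lr{-Y}\to\overline{\ell}\sqsubseteq\ell'\to[Z]\sqsubseteq\overline{o},
\end{array}
\]
where $\ell,\ell'$ are introspective, $Y\in B(\ell)$ and $Z\in B(\ell')$.

Let $X$ be the argument of $o$. If $o=[X]$, then $d\in\Pi$, for otherwise no edge leads from a literal $[\,\cdot\,]$ to a literal $\lr{\,\cdot\,}$. So in every case $B\lr{X}\subseteq B(o)$, and $\lr{X}$ is live. We use this to show:
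\begin{quote}
$(*)$ If $\ell$ is live and introspective with argument $U$, and $Y\in B(\ell)$, then $X\not\subseteq U\setminus Y$.
\end{quote}
Otherwise $\lr{U\setminus Y}$ is live. If $\ell=\lr{U}$, Lemma~\ref{lem.bounds}(3) gives $s\in\emptyset$. If $\ell=[U]$, it gives $s\in\nabla U$, whereas the liveness of $\ell$ gives $s\in\Delta U$. This proves $(*)$.

Taking $\ell=o$ and $Y=S^c$ in $(*)$ shows $X\neq\emptyset$. This excludes (I), where $X\subseteq-X$. In (II) we have $X\subseteq U$ and $Y\subseteq-X$, contrary to $(*)$.

In (III), $X$ is disjoint from $Y\cup Z$. If the edge $\overline{\ell}\sqsubseteq\ell'$ is of one of the first three kinds, then $Z\in B(\overline{\ell})$. By Lemma~\ref{lem.bounds}(4), $Y\cup Z=S^c$, contrary to $X\neq\emptyset$. So it is of the fourth kind, with a witness $W$. Then $s\in\Delta W$, and $4\in\Pi$ because $\ell'$ is introspective. By~\eqref{eq.plain} and Lemma~\ref{lem.bounds}(4), $Y\cup\nabla W\cup Z=S^c$, so $X\subseteq\nabla W$. Hence $\nabla W\in B\lr{\nabla W}\subseteq B\lr{X}$. As $\lr{X}$ is live, $s\in\nabla W$: a contradiction.
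\end{proof}

\begin{lemma}\label{lem.select}
There is a selection at every $s\in S^c$. Every introspective literal that is live at $s$ belongs to some selection at $s$.
\end{lemma}

\begin{proof}
Let $\tau_0$ consist of the live literals $\ell$ such that $\ell$ is truthful or $\overline{\ell}$ is not live. Each opposite pair has exactly one truthful member and at least one live member, so it has exactly one member in $\tau_0$.

Consider an edge from $\ell\in\tau_0$ to $\ell'$. Then $\ell'$ is live, and it is in $\tau_0$ if $\overline{\ell'}$ is not live. Suppose $\overline{\ell'}$ is live. By contraposition $\overline{\ell}$ is live, so $\ell$ is truthful. The edge cannot be backward, since then the liveness of $\overline{\ell'}$ would make $\ell$ untruthful. If it is plain or forward, then $\ell'$ is truthful. Thus $\ell'\in\tau_0$, and $\tau_0$ is a selection.

Now let $o$ be introspective and live. Let $\rho$ be the set of literals reachable from $o$; all of them are live. If $\rho$ contained an opposite pair, contraposition would give a path from $o$ to $\overline{o}$, contrary to Lemma~\ref{lem.nopath}. Hence
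$$\tau=\rho\cup\{\ell\in\tau_0\mid\overline{\ell}\notin\rho\}$$
contains exactly one member of each opposite pair. Both parts of $\tau$ are closed under edges, the second by contraposition. So $\tau$ is a selection containing $o$.
\end{proof}

Selections will tell us where definable sets are necessary. We must also define $\Box$ on the other sets. Supplementation, as used in~\cite{Chellas,Fan18}, takes the least monotone extension; see~\cite{Hansen} for this and its dual. We need an extension that respects $(d)$ and $(5)$ simultaneously, and the next lemma provides one.

\begin{lemma}\label{lem.extend}
Let $\mathcal{B}$ be a field of subsets of a nonempty set $T$, let $f:\mathcal{B}\to\mathcal{P}(T)$ be monotone, and put $f^*X=-f(-X)$. Call $O\subseteq T$ \emph{stable} if $O\subseteq X\in\mathcal{B}$ implies $O\subseteq fX$. Assume, for all $X\in\mathcal{B}$:
\[
\begin{array}{ll}
fT=T\text{ if }n\in\Pi;&fX\subseteq f^*X\text{ if }d\in\Pi;\\
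fX\text{ is stable if }4\in\Pi;\qquad&f^*X\text{ is stable if }5\in\Pi.
\end{array}
\]
Then there is a frame in $\K_\Pi$ on $T$ whose operation $\Box$ extends $f$.
\end{lemma}

\begin{proof}
In this proof $X$ and $X'$ range over $\mathcal{B}$. By taking complements, stability of $O$ means
\begin{equation}\label{eq.stable}
O\cap X=\emptyset\quad\text{implies}\quad O\cap f^*X=\emptyset.
\end{equation}
Unions of stable sets are stable. So each $Y\subseteq T$ has a largest stable subset $\Int Y$, and $\Cl Y=-\Int(-Y)$ is its least superset with stable complement. A stable set disjoint from $Y$ is disjoint from $\Cl Y$. Define
$$gY=\Int Y\cup\bigcup_{X\subseteq Y}fX,\qquad
\Box Y=\begin{cases}\Cl(gY)&\text{if }5\in\Pi,\\ gY&\text{otherwise.}\end{cases}$$
This operation is monotone. Since $\Int X\subseteq fX$, we have $gX=fX$. If $5\in\Pi$, then $-fX=f^*(-X)$ is stable, so $\Cl(fX)=fX$. Thus $\Box$ extends $f$, and $(n)$ holds if $n\in\Pi$.

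Every stable $O$ satisfies $O\subseteq\Box O$. If $5\in\Pi$, each $\Diamond Y$ is stable by construction, so $(5)$ holds. In that case we also have, for all $Z\subseteq T$,
\begin{equation}\label{eq.cl}
\Cl Z=Z\cup\Int\Cl Z.
\end{equation}
To see this, let $Z'$ be the right side, so that $Z\subseteq Z'\subseteq\Cl Z$. If $X\subseteq Z'$, then $f^*X\subseteq\Cl Z$ by~\eqref{eq.stable}. As $f^*X$ is stable, $f^*X\subseteq Z'$. Hence $-Z'$ is stable, and~\eqref{eq.cl} follows.

If $4\in\Pi$, then $gY$ is stable. So is $\Box Y$, using~\eqref{eq.cl} if $5\in\Pi$. This gives $(4)$.

Finally let $d\in\Pi$. We must show $\Box Y\cap\Box{-Y}=\emptyset$. The set
$$H=\Int(-Y)\cup\bigcup_{X'\subseteq-Y}f^*X'$$
includes $g(-Y)$. We check that it is disjoint from $gY$. Let $X\subseteq Y$ and $X'\subseteq-Y$. Clearly $\Int Y$ misses $\Int(-Y)$. By~\eqref{eq.stable}, $\Int Y$ misses $f^*X'$, and $\Int(-Y)$ misses $f^*X\supseteq fX$. Also $fX\subseteq f(-X')=-f^*X'$. Hence $H\cap gY=\emptyset$, and we are done if $5\notin\Pi$.

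If $5\in\Pi$, then $H$ is stable, so $\Box Y$ misses $H$ and therefore misses $g(-Y)$. Symmetrically, $\Box{-Y}$ misses $gY$. The stable set $\Int\Box Y$ misses $g(-Y)$, so it also misses $\Box{-Y}$. By~\eqref{eq.cl}, $\Box Y=gY\cup\Int\Box Y$, which finishes the proof.
\end{proof}

\begin{theorem}\label{thm.comp}
For every $\Pi\subseteq\{n,d,4,5\}$, the system $\mathbf{S}_\Pi$ is sound and strongly complete for $\K_\Pi$.
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop.sound}. Let $T$ be the set of pairs $(s,\tau)$ with $s\in S^c$ and $\tau$ a selection at $s$, and let $\pi(s,\tau)=s$. By Lemma~\ref{lem.select}, $\pi$ is onto. So $X\mapsto\widehat{X}=\pi^{-1}X$ is an isomorphism from $\mathcal{A}$ onto a field $\mathcal{B}$ of subsets of $T$. Put
$$f\widehat{X}=\{(s,\tau)\mid[X]\in\tau\},\qquad\text{so that}\qquad f^*\widehat{X}=\{(s,\tau)\mid\lr{X}\in\tau\}.$$
By closure under plain edges, $f$ is monotone, and $f\widehat{X}\subseteq f^*\widehat{X}$ if $d\in\Pi$. Moreover,
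\begin{equation}\label{eq.delta}
f\widehat{X}\cup f(-\widehat{X})=\widehat{\Delta X}.
\end{equation}
The inclusion $\subseteq$ follows from liveness and Lemma~\ref{lem.bounds}(2). Conversely, if $s\in\Delta X$, then $\lr{X}\sqsubseteq[X]$ at $s$, so each selection at $s$ contains $[-X]$ or $[X]$. If $n\in\Pi$, then~\eqref{eq.delta}, $\Delta$N and monotonicity give $fT=T$.

Let $\ell$ be introspective and $O=\{(s,\tau)\mid\ell\in\tau\}$. We show that $O$ is stable. If $O\subseteq\widehat{Y}$, then $\bigcap B(\ell)\subseteq Y$ by Lemma~\ref{lem.select}, so $Y\in B(\ell)$ by compactness. Thus $\ell\to[Y]$ is a forward edge at every $s$, and $O\subseteq f\widehat{Y}$.

Lemma~\ref{lem.extend} now yields a frame in $\K_\Pi$, and this frame is canonical by~\eqref{eq.delta}.
\end{proof}

When neither $(d)$ nor $(5)$ is present, the axioms can be given as an iterated form of $\Delta$M. Let $U(\phi)$ be the least set that contains every $\Delta(\phi\vee\psi)$ and, together with $\alpha$ and $\beta$, contains $\alpha\land\beta$ and every $\Delta(\alpha\vee\psi)$.

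\begin{theorem}
The system obtained from $\ED$ by adding
$$\Delta\phi\to\alpha\vee\beta\qquad(\alpha\in U(\phi),\ \beta\in U(\neg\phi))$$
is sound and strongly complete for $\K_{\{4\}}$. With $\Delta\mathrm{N}$ added, it is sound and strongly complete for $\K_{\{n,4\}}$.
\end{theorem}

\begin{proof}
On $\K_{\{4\}}$, induction gives $\Box\phi^\M\subseteq\alpha^\M$ for $\alpha\in U(\phi)$, and soundness follows.

For completeness, put $f|\phi|=\bigcap_{\alpha\in U(\phi)}|\alpha|$ on $S^c$. If $\vdash\phi\to\phi'$, each member of $U(\phi')$ is provably equivalent to a member of $U(\phi)$. So $f$ is well defined and monotone. The new axioms and $\Delta(\phi\vee\phi)\in U(\phi)$ give $f|\phi|\cup f|\neg\phi|=|\Delta\phi|$. In particular, $\Delta$N gives $fS^c=S^c$. If $f|\phi|\subseteq|\psi|$, then by compactness $|\alpha|\subseteq|\psi|$ for some $\alpha\in U(\phi)$. Since $U(\alpha)\subseteq U(\phi)$, we get $f|\phi|\subseteq f|\alpha|\subseteq f|\psi|$. Thus $f|\phi|$ is stable, and Lemma~\ref{lem.extend} supplies a canonical frame in the required class.
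\end{proof}

\section{Reflection: why do finitely many schemes not suffice?}\label{sec.reflection}

Clause (G3), followed by (4a) or (5a), puts arbitrarily long conjunctions under $\Delta$. When $\Delta$C is available, such conjunctions can be assembled one conjunct at a time. We now show that for the introspective classes of Section~\ref{sec.infinite} there is no finite substitute. Consider the formulas
$$\delta_n=\Delta p\land\nabla(p\land q)\to\Delta\Big(q\land\Delta p\to\bigwedge_{i=1}^n\Delta(p\vee r_i)\Big).$$

\begin{proposition}\label{prop.valid}
Every $\delta_n$ is valid on $\K_{\{4\}}$ and on $\K_{\{5\}}$.
\end{proposition}

\begin{proof}
Let $X$ be the truth set of $p$, and $Y$ that of $q\land\Delta p\to\bigwedge_i\Delta(p\vee r_i)$. By monotonicity and~\eqref{eq.basic}, $\Box X\cup\Diamond X\subseteq Y$. A state satisfying the antecedent of $\delta_n$ lies in $\Diamond X$, and hence also in $\Box X$. Under $(4)$ it lies in $\Box\Box X\subseteq\Box Y$. Under $(5)$ it lies in $\Box\Diamond X\subseteq\Box Y$.
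\end{proof}

We follow a standard pattern for such lower bounds (see e.g.~\cite{HKKM}). We build frames that refute some $\delta_n$, but which, under any valuation of few variables, behave like frames in $\K_{\{n,d,4,5\}}$.

Fix $m\geq2$, a set $C$ with $2m$ elements, and $e\in C$. Let $D_1,\dots,D_n$ list the $m$-element subsets of $C$ that contain $e$, so $n=\binom{2m-1}{m-1}\geq3$. The indices $h,i,j$ will range over $\{1,\dots,n\}$. Put
$$M_i=\{Y\subseteq C\mid Y\text{ has more than }m\text{ elements}\}\cup\{D_h\mid h\neq i\}.$$
This family is closed under supersets, and any two of its members meet. It contains one of $Y$ and $C\setminus Y$, except when these sets are $D_i$ and $C\setminus D_i$; then it contains neither.

Let $S=\{0,\dots,n\}\times C$. For $0\leq l\leq n$, let $R_l=\{l\}\times C$ be the $l$th \emph{row}, and let $X_l=\{x\in C\mid(l,x)\in X\}$ for $X\subseteq S$. Let $A=\{0,\dots,n\}\times\{e\}$.

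\begin{definition}
Define the following families of subsets of $S$:
\begin{align*}
N_i&=\{X\mid X_i=C,\text{ or both }X_i\neq\emptyset\text{ and }X_0\in M_i\},\\
P_i&=\{X\mid(i,e)\in X\},\qquad\qquad H_i=P_i\cap\bigcap_{h\neq i}N_h,\\
N_0&=\{X\mid A\subseteq X\}\ \cup\ \{X\mid R_0\cup R_i\subseteq X\text{ for some }i\}\ \cup\ \bigcup_iH_i.
\end{align*}
The frame $\mathcal{F}_m$ on $S$ assigns $N_l$ to every state in $R_l$. The frame $\mathcal{G}_{m,j}$ differs from it only in assigning $P_j$ to the states in $R_j$.
\end{definition}

In all these frames, $\Box X$ and $\Delta X$ are unions of rows.

\begin{lemma}\label{lem.good}
$\mathcal{G}_{m,j}\in\K_{\{n,d,4,5\}}$.
\end{lemma}

\begin{proof}
All the families are closed under supersets and contain $S$. For $(d)$, we check that any two neighborhoods of a state meet. This is clear for $P_j$. Two members of $N_i$ meet in $R_i$ if one of them includes $R_i$, and otherwise they meet in $R_0$. As for $N_0$, members of the first two kinds all contain $(0,e)$. A member of $H_i$ meets $A$ and every row other than $R_0$, so it meets all members of the first two kinds. Finally, $H_i\cup H_{i'}\subseteq N_h$ for $h\notin\{i,i'\}$, and such an $h$ exists as $n\geq3$.

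Properties $(4)$ and $(5)$ together say that whichever of $\Box X$ and $-\Box X$ contains $s$ is a neighborhood of $s$. If $s\in R_i$, that set includes $R_i$, which is a neighborhood of $s$. If $s\in R_0$, that set includes $R_0$, and it suffices to find one more row in it. There are four cases.
\begin{itemize}
\item If $A\subseteq X$, then $R_j\subseteq\Box X$.
\item If $R_0\cup R_i\subseteq X$, then $R_i\subseteq\Box X$.
\item If $X\in H_i$, then $R_h\subseteq\Box X$ for $h\notin\{i,j\}$.
\item If $X\notin N_0$, then $X\notin H_j$, so some $R_h$ is included in $-\Box X$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem.bad}
$\delta_n$ is not valid on $\mathcal{F}_m$.
\end{lemma}

\begin{proof}
Let $V(p)=A$, $V(q)=Q=A\setminus R_0$ and $V(r_i)=\{0,\dots,n\}\times D_i$. Since $A\in N_0$ and $-A\in N_i$ for all $i$, the formula $\Delta p$ is true everywhere. The truth set of $p\vee r_i$ is $V(r_i)$, and neither it nor its complement is in $N_i$. So $\bigwedge_i\Delta(p\vee r_i)$ is false outside $R_0$, and in particular throughout $Q$. The argument of $\Delta$ in the consequent of $\delta_n$ therefore has truth set $-Q$, while $p\land q$ has truth set $Q$.

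Neither $Q$ nor $-Q$ includes $A$ or any $R_i$. Moreover, $Q$ is in no $N_i$, since $Q_i\neq C$ and $Q_0=\emptyset$, and $-Q$ is in no $P_i$. Hence neither is in $N_0$. So on $R_0$ the antecedent of $\delta_n$ is true and the consequent is false.
\end{proof}

\begin{lemma}\label{lem.few}
Suppose $n>2^{2^k}$. For any valuation $V$ on $S$ and variables $p_1,\dots,p_k$, there is a $j$ such that every formula in these variables has the same truth set in $\lr{\mathcal{F}_m,V}$ and in $\lr{\mathcal{G}_{m,j},V}$.
\end{lemma}

\begin{proof}
The sets $V(p_1)_0,\dots,V(p_k)_0$ generate a field $\mathcal{C}$ of at most $2^{2^k}$ subsets of $C$. Choose $j$ with $D_j\notin\mathcal{C}$. The field $\{X\subseteq S\mid X_0\in\mathcal{C}\}$ contains $V(p_1),\dots,V(p_k)$ and all unions of rows, so it is closed under $\Delta$ in both frames.

Let $X$ belong to this field. Then $X$ or $-X$ is in $N_j$. This is immediate if $X_j$ is $C$ or $\emptyset$, and otherwise it follows from $X_0\notin\{D_j,C\setminus D_j\}$. Also $X$ or $-X$ is in $P_j$. The two frames agree outside $R_j$, so they give the same set $\Delta X$. The lemma follows by induction on formulas.
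\end{proof}

The conclusion covers additional rules as well as axioms. Call a rule scheme \emph{safe} for a class of frames if, in every model on a frame in the class, truth of its premises at all states implies truth of its conclusion at all states. An axiom scheme is a rule scheme with no premises. The rules of $\mathbf{S}_\Pi$ are safe for $\K_\Pi$, by the proof of Prop.~\ref{prop.sound}.

\begin{theorem}\label{thm.nonfinite}
Let $k$ be finite. No extension of $\ED$ by axiom and rule schemes that are safe for $\K_{\{n,d,4,5\}}$, and have at most $k$ variables each, proves every $\delta_n$. Consequently, if $\Pi\subseteq\{n,d,4,5\}$ and $\Pi\cap\{4,5\}\neq\emptyset$, then $L_\Pi$ is not axiomatizable over $\ED$ by axiom schemes in finitely many variables.
\end{theorem}

\begin{proof}
Choose $m$ with $n>2^{2^k}$. By Lemmas~\ref{lem.good} and~\ref{lem.few}, each added scheme is safe for $\mathcal{F}_m$. This covers all its instances, since evaluating an instance amounts to evaluating the scheme under another valuation. The axioms and rules of $\ED$ are safe for all frames. So every theorem of the extension is valid on $\mathcal{F}_m$, and $\delta_n$ is not a theorem, by Lemma~\ref{lem.bad}.

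For $\Pi$ as stated, every member of $L_\Pi$ is valid on $\K_{\{n,d,4,5\}}$, and $L_\Pi$ contains every $\delta_n$ by Prop.~\ref{prop.valid}. The second assertion follows.
\end{proof}

The five rows of the table in Section~\ref{sec.pre} exhaust the possible sets $\Pi$. Closing $\Pi$ under~\eqref{eq.impl} adds neither $c$ nor $t$, and it adds $i$ if $\Pi$ meets $\{r,b\}$. So each row is covered by the theorem listed in it, and Thm.~\ref{thm.main} is proved.

\section{Concluding Discussions}\label{sec.concl}

We have axiomatized contingency logic over all monotone classes defined by the properties of Def.~\ref{def.properties}. Since $(5)$ implies $(n)$ on monotone frames, the classes whose logics have no finite axiomatization are the $\K_\Pi$ for the eight sets
$$\{4\},\ \{n,4\},\ \{d,4\},\ \{n,d,4\},\ \{5\},\ \{d,5\},\ \{4,5\},\ \{d,4,5\}.$$

In contrast with Lemma~\ref{lem.d}, the property $(d)$ can change the logic in these cases. Let $\beta=\nabla p\land q$ and consider
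$$\Delta\beta\land\nabla(\beta\land p)\to\Delta((\nabla p\land\Delta\beta)\vee r).$$
On $\K_{\{d,4\}}$, identifying formulas with truth sets, we have $\Delta p\subseteq\Box\Delta p\subseteq\Box{-\beta}\subseteq-\Box\beta$. Hence $\Box\beta\subseteq\nabla p\cap\Delta\beta$. The antecedent is included in $\Box\beta$, so $(4)$ makes the formula valid. Now take $S=\{x,x',y,z,w\}$. Let $N(x)=N(x')$ consist of the sets including one of $\{y,z\}$, $\{x,x',y\}$ and $\{x,x',w\}$. Let $N(y)=N(z)$ consist of the sets including $\{y,z\}$, and let $N(w)=\mathcal{P}(S)$. This frame is in $\K_{\{n,4,5\}}$. With $V(p)=\{x,y\}$, $V(q)=\{x,x',y\}$ and $V(r)=\{z\}$, the formulas $\beta$, $\beta\land p$ and $(\nabla p\land\Delta\beta)\vee r$ have truth sets $\{x,x',y\}$, $\{x,y\}$ and $\{x,x',z\}$. So the displayed formula fails at $x$.

Monotonicity is essential to Thm.~\ref{thm.nonfinite}: the system $\ED$ is itself strongly complete for the class of all frames with $(d)$, $(4)$ and $(5)$. To see this, fix $s_0\in S^c$ and let $T=S^c\times\{0,1\}$. For $X=|\phi|\times\{0,1\}$, let $\Box X$ be $|\Delta\phi|\times\{1\}$ if $\phi\in s_0$, and $|\Delta\phi|\times\{0\}$ otherwise. For all other $X$, let $\Box X=X$. This frame is canonical and has $(d)$. Each $\Delta\phi$ is consistent, so neither $\Box X$ nor $-\Box X$ ever has the form $|\psi|\times\{0,1\}$. Both are therefore fixed by $\Box$, which gives $(4)$ and $(5)$.

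We have not classified the non-monotone classes in general. We also leave open whether $L_{\{5\}}=L_{\{d,5\}}$, and whether the one-premise rules used for $(d)$ together with $(4)$ or $(5)$ can be replaced by an equally explicit family of axioms.

\end{document}
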